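# Minimax Strategies for Square Loss Games in Curved Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

The minimax regret of the $T$-round square loss game on a Euclidean ball of radius $r$ is $A_Tr^2$, where $A_T=\ln T-\ln\ln T+o(1)$ comes from a quadratic recurrence. We ask which geometries have this value, and find that the answer is nonpositive curvature. In every Hadamard space, a strategy that computes one weighted mean per round has regret at most $A_Tr^2$. It is exactly minimax, for every $T$, on balls in all Hadamard manifolds and on all bounded subsets of trees. Conversely, a complete geodesic space is Hadamard as soon as its product with a line obeys the two-round bound. For every norm on $\mathbb R^K$ other than a Mahalanobis norm, and every complete Riemannian manifold that is not Hadamard, even the coefficient of $\ln T$ fails. Under curvature at most one, the sharp coefficient is $r\tan r$ for $r<\pi/2$, and the worst-case regret is $\Theta(\sqrt T)$ at $r=\pi/2$ and linear beyond.

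## 1 Introduction

Few online learning games have been solved exactly. The square loss game is one of them: Takimoto and Warmuth [TW00] solved it on the Euclidean ball, and Koolen, Malek and Bartlett [KMB14] solved it for Mahalanobis losses on the ball and, under an alignment condition, on the simplex. All these solutions are governed by one sequence,

$$\alpha_T=\frac1T,\qquad \alpha_{t-1}=\alpha_t+\alpha_t^2,\qquad A_T:=\sum_{t=1}^T\alpha_t=\ln T-\ln\ln T+o(1), \tag{1}$$

where the expansion is from [TW00]. The derivations add outcomes together and complete squares. Yet the rules of the game mention only distances. What must a distance satisfy for (1) to govern the game?

Let $(M,d)$ be a metric space and $\mathcal X\subseteq M$ a bounded set of outcomes. We omit the customary factor $\frac12$ from the loss.

> Given: $T$, $(M,d)$, $\mathcal X$. In each round $t=1,\dots,T$:
> - the Learner picks $a_t\in M$;
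> - the Adversary sees $a_t$ and picks $x_t\in\mathcal X$;
> - the Learner pays $d^2(a_t,x_t)$.
>
> **Figure 1:** Protocol

The regret and the value of the game are

$$R_T:=\sum_{t=1}^Td^2(a_t,x_t)-\inf_{u\in M}\sum_{t=1}^Td^2(u,x_t),\qquad V_T(\mathcal X):=\inf_{a_1}\sup_{x_1}\cdots\inf_{a_T}\sup_{x_T}R_T .$$

In particular $V_1(\mathcal X)=\operatorname{rad}(\mathcal X)^2$, where $\operatorname{rad}(\mathcal X)=\inf_c\sup_{x\in\mathcal X}d(c,x)$. Our main result is that in every Hadamard space

$$\tfrac14A_T\operatorname{diam}(\mathcal X)^2\;\le\;V_T(\mathcal X)\;\le\;A_T\operatorname{rad}(\mathcal X)^2 .$$

The two sides coincide for balls in hyperbolic space, for balls of positive definite matrices under the affine-invariant metric, and for bounded subsets of trees. These games have exactly the Euclidean value, whatever the dimension and however negative the curvature.

## 2 Outline

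A space is *geodesic* if any two points $y,z$ are joined by a path of length $d(y,z)$. We write $[y,z]_\lambda$ for the point a fraction $\lambda$ of the way along such a path. A *Hadamard space*, or complete CAT(0) space, is a complete geodesic space in which

$$d^2([y,z]_\lambda,x)\le(1-\lambda)d^2(y,x)+\lambda d^2(z,x)-\lambda(1-\lambda)d^2(y,z) \tag{2}$$

always holds. It suffices to check (2) for midpoints. A complete connected Riemannian manifold is Hadamard if and only if it is simply connected and has nonpositive sectional curvature [BH99].

In a curved space there is no sum of past outcomes, so the backward induction of [KMB14] is unavailable. The Euclidean strategy does have an obvious translation, which shrinks the empirical mean toward the center. We will see that this has regret $\Omega(\ln^2T)$ on a tree with three leaves.

Instead we place a fictitious mass at the center and remove it gradually as the horizon approaches. Removing mass is the difficult step, because it subtracts a convex function from the potential. A four-point inequality pays for the removal, and its weights fit (1) exactly.

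Sections 3 and 4 carry this out. Section 5 proves the converses, and Section 6 treats positive curvature.

### 2.1 Related work

In Euclidean space the formula $V_T=A_T\operatorname{rad}^2$ was extended from [TW00, KMB14] to all compact sets by Bartlett, Koolen, Malek, Takimoto and Warmuth; see [Bar15].

On Hadamard manifolds, Wang et al. [WTH+23] prove logarithmic regret for strongly convex losses, with a factor that grows with the curvature. Sahinoglu and Shahrampour [SS25] remove that factor for horospherically convex losses. For the square loss on a ball of radius $r$, their bound is $4r^2(1+\ln T)$. Hu, Wang and Abernethy [HWA23] give lower bounds for general geodesically convex losses. Paris studies exponential weights in Hadamard spaces [Par20] and, with dimension-dependent bounds, in spaces with lower curvature bounds [Par21]. We know of no earlier exact solution of a square loss game in a curved space.

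For independent data, estimation of means under upper curvature bounds is studied in [Stu03, BS25, BBS26], and geodesic shrinkage in [MH22].

Several of our tools are borrowed. The four-point inequality is due to Gromov [Gro01] and Sturm [Stu03]. Reading regret as a Jensen gap, and deriving $\sqrt T$ regret from non-unique minimizers, follows [AABR09]. The van Trees inequality was used for regret lower bounds in [GGHS19]. The strategy of Section 6 is a metric version of Follow the Leader for linear losses on a ball [HLGS17].

## 3 The Offline Problem

The best action in hindsight has no closed form. We use the following substitute.

**Lemma 3.1** ([Stu03, Propositions 4.3 and 4.4]). *In a Hadamard space, let $F(u)=\sum_iw_id^2(u,y_i)$ be a finite sum with weights $w_i\ge0$ of total $w>0$. Then $F$ has a unique minimizer $b$, the weighted mean, and $F(u)\ge F(b)+w\,d^2(u,b)$ for all $u$.*

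Fix a point $c\in M$, and put

$$m_t:=\frac1{\alpha_t}-t,\qquad \beta_t:=\frac{\alpha_t}{1+\alpha_t}.$$

Since $1/\alpha_{t-1}=1/\alpha_t-1/(1+\alpha_t)$, we have

$$m_T=0,\qquad m_{t-1}=m_t+\beta_t . \tag{3}$$

Thus $m_t\ge0$, and $\alpha_t\le1/t$ for $t\ge1$. For $0\le t\le T$ define

$$F_t(u):=\sum_{i=1}^td^2(u,x_i)+m_t\,d^2(u,c),\qquad b_t:=\arg\min F_t,\qquad \Phi_t:=\min F_t .$$

The total weight in $F_t$ is $1/\alpha_t$. Moreover $\Phi_0=0$, and $\Phi_T$ is the loss of the best action in hindsight.

## 4 Hadamard Game

We first solve a single round. In the next two lemmas $M$ is Hadamard.

**Lemma 4.1** ([Gro01, Stu03]). *For $u,c,b,x\in M$ and $\lambda,\mu\in[0,1]$,*

$$\begin{aligned}\lambda(1-\lambda)d^2(u,c)+\mu(1-\mu)d^2(b,x)\le{}&(1-\lambda)(1-\mu)d^2(u,b)+(1-\lambda)\mu\, d^2(u,x)\\&+\lambda(1-\mu)d^2(c,b)+\lambda\mu\, d^2(c,x).\end{aligned}$$

*Proof.* Let $p=[u,c]_\lambda$. The triangle and Cauchy–Schwarz inequalities give $\mu(1-\mu)d^2(b,x)\le(1-\mu)d^2(p,b)+\mu d^2(p,x)$. Apply (2) to both terms on the right. ∎

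**Lemma 4.2.** *Let $\alpha>0$, $\beta=\alpha/(1+\alpha)$ and $a=[b,c]_\beta$. For all $u,x\in M$,*

$$d^2(a,x)\le\frac{d^2(u,b)}{\alpha+\alpha^2}+d^2(u,x)-\beta\,d^2(u,c)+\alpha\,d^2(x,c).$$

*Proof.* Because $\alpha-\beta=\alpha\beta$, the pairs $(1,\alpha\beta)$ and $(1-\beta,\alpha)$ have the same sum $N$. Apply Lemma 4.1 with $\lambda=\alpha\beta/N$ and $\mu=\alpha/N$, and multiply by $N^2/\alpha$:

$$\beta d^2(u,c)+(1-\beta)d^2(b,x)\le\frac{1-\beta}{\alpha}d^2(u,b)+d^2(u,x)+\beta(1-\beta)d^2(c,b)+\alpha\beta\,d^2(c,x).$$

By (2),

$$d^2(a,x)\le(1-\beta)d^2(b,x)+\beta d^2(c,x)-\beta(1-\beta)d^2(c,b).$$

Add the two inequalities. The terms in $d^2(b,x)$ and $d^2(c,b)$ cancel. Finally, $(1-\beta)/\alpha=1/(\alpha+\alpha^2)$ and $\alpha\beta+\beta=\alpha$. ∎

For the Adversary we need the argument of [TW00] on the line, allowing outcomes of varying size.

**Lemma 4.3.** *On $\mathbb R$, denote predictions by $p_t$ and outcomes by $\xi_t$, and let $s_t=\xi_1+\dots+\xi_t$. Suppose $h_t\ge\alpha_t|s_{t-1}|$, and that the Adversary plays $\xi_t=h_t$ if $p_t\le\alpha_ts_{t-1}$ and $\xi_t=-h_t$ otherwise. Then $R_T\ge\sum_t\alpha_th_t^2$.*

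*Proof.* The point $\alpha_ts_{t-1}$ lies between $p_t$ and $\xi_t$. Hence, by (1),

$$(p_t-\xi_t)^2\ge(\alpha_ts_{t-1}-\xi_t)^2=\xi_t^2+\alpha_t\xi_t^2+\alpha_{t-1}s_{t-1}^2-\alpha_ts_t^2 .$$

Sum over $t$ and subtract the offline loss $\sum_t\xi_t^2-s_T^2/T$. ∎

### 4.1 Minimax Analysis of the Hadamard Game

**Theorem 4.4.** *Let $M$ be a Hadamard space and $c\in M$. On every sequence of outcomes, the strategy*

$$a_t=[b_{t-1},c]_{\beta_t} \tag{4}$$

*guarantees*

$$R_T\le\sum_{t=1}^T\alpha_t\,d^2(x_t,c). \tag{5}$$

*Every bounded $\mathcal X\subseteq M$ satisfies*

$$\tfrac14A_T\operatorname{diam}(\mathcal X)^2\le V_T(\mathcal X)\le A_T\operatorname{rad}(\mathcal X)^2 .$$

*In particular, if $\mathcal X$ lies in the ball $B(c,r)$ and has diameter $2r$, then $V_T(\mathcal X)=A_Tr^2$ and (4) is minimax.*

*Proof.* By (3), $F_t=F_{t-1}+d^2(\cdot,x_t)-\beta_td^2(\cdot,c)$. Evaluate this at $b_t$. Lemma 3.1 for $F_{t-1}$, followed by Lemma 4.2, gives

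$$\begin{aligned}\Phi_t&\ge\Phi_{t-1}+\frac{d^2(b_t,b_{t-1})}{\alpha_t+\alpha_t^2}+d^2(b_t,x_t)-\beta_td^2(b_t,c)\\&\ge\Phi_{t-1}+d^2(a_t,x_t)-\alpha_td^2(x_t,c).\end{aligned}$$

Summing proves (5). Optimizing over $c$ gives the upper bound on $V_T$.

For the lower bound, take $y_-,y_+\in\mathcal X$ at distance $2\rho$, and identify the geodesic between them with $[-\rho,\rho]$. Associate with $a_t$ the number $p_t=d(a_t,y_-)-\rho$. The triangle inequality gives $d(a_t,y_\pm)\ge|p_t\mp\rho|$, and the comparator may use any point of the geodesic. So the regret is at least that of the predictions $p_t$ on the line. Lemma 4.3 applies with $h_t=\rho$, since $\alpha_t\le1/t$, and gives $R_T\ge A_T\rho^2$. ∎

The diameter condition holds for every ball in a Hadamard manifold. It also holds for the smallest ball enclosing any bounded subset of a tree.

**The placement of the shrinkage matters.** In Euclidean space, (4) is the strategy of [TW00], and can be rewritten as

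$$a_1=c,\qquad a_t=[c,\bar x_{t-1}]_{(t-1)\alpha_t}, \tag{6}$$

where $\bar x_{t-1}$ is the unweighted mean of the past outcomes. In curved spaces (4) and (6) differ.

**Proposition 4.5.** *There is a tree with three leaves on which (6), with $c$ the center of the smallest enclosing ball, has regret $\Omega(\ln^2T)$.*

*Proof.* Join legs of lengths $1,1,3$ at a point $o$, and call the ends of the short legs $y$ and $y'$. The center $c$ lies on the long leg at distance $1$ from $o$. Let the outcomes be $y,y',y,y',\dots$, so that the action $o$ loses $1$ per round.

In even rounds $a_t$ lies between $c$ and $y$, and loses at least $1$. In odd rounds $t\ge3$ we have $\bar x_{t-1}=o$, so the loss is

$$(2-(t-1)\alpha_t)^2\ge1+2(1-t\alpha_t)=1+2m_t\alpha_t.$$

By (3), $m_j\le\ln T$ for $j\ge1$. For $j\ge\ln T$ this gives $\alpha_j\ge\beta_j=1/(j+m_j+1)\ge1/(3j)$. For $\ln T\le t\le\sqrt T$ we therefore have $m_t\ge\frac16\ln T-O(1)$ and $\alpha_t\ge1/(3t)$. Sum over the odd $t$ in this range. ∎

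**Computation.** Each round of (4) requires one weighted mean, which is a strongly convex problem. If the outcomes lie in $B(c,r)$, approximating $b_{t-1}$ within that ball to accuracy $\delta$ adds at most $4r\delta$ to the round's loss. Sturm's sampling scheme reaches mean squared error $r^2/k$ with $k$ geodesic interpolations [Stu03, proof of Theorem 4.7]. Polynomially many interpolations in $T$ and $1/\varepsilon$ thus give expected regret at most $(A_T+\varepsilon)r^2$.

The leading term alone is much cheaper. Let $g_0=c$ and $g_t=[g_{t-1},x_t]_{1/t}$, and play $[g_{t-1},c]_{1/t}$. Two applications of (2) give

$$d^2(a_t,x_t)-\frac{r^2}t\le\Big(1-\frac1t\Big)d^2(g_{t-1},x_t)\le d^2(u,x_t)+(t-1)d^2(u,g_{t-1})-t\,d^2(u,g_t).$$

So two interpolations per round achieve $R_T\le r^2(1+\ln T)$.

## 5 Games Outside Hadamard Spaces

We now show that nonpositive curvature is necessary. Give $M\times\mathbb R$ the metric whose square is the sum of the squared distances in the two factors. For $T=2$ we have $\alpha_1=\frac34$, $\alpha_2=\frac12$ and $A_2=\frac54$.

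**Theorem 5.1.** *For a complete geodesic space $M$, the following are equivalent.*

1. *$M$ is Hadamard.*
2. *For every $T$ and $c$, some strategy guarantees (5).*
3. *$V_2(\mathcal X)\le\frac54\operatorname{rad}(\mathcal X)^2$ for every finite $\mathcal X\subseteq M\times\mathbb R$.*

*Proof.* Theorem 4.4 gives 1 ⇒ 2. Regret in a product is the sum of the regrets in the factors, and $\mathbb R$ satisfies (5). This gives 2 ⇒ 3.

Assume 3. Fix $c,y,x\in M$ and a midpoint $o$ of $c$ and $y$. Let $Z=\{c,y,x,o\}$, choose $r>2\max_{z\in Z}d(z,c)$, and set

$$h(z)=\sqrt{r^2-d^2(z,c)}\in[r/2,r],\qquad \mathcal X=\{(z,\pm h(z)):z\in Z\}.$$

Since $\operatorname{rad}(\mathcal X)\le r$, for each $\varepsilon>0$ some strategy has regret at most $\frac54r^2+\varepsilon$.

Let the Adversary use arbitrary $z_1,z_2\in Z$, with signs chosen by Lemma 4.3. The real coordinate then contributes regret at least $\frac34h(z_1)^2+\frac12h(z_2)^2$. In any geodesic space the offline loss of two outcomes is $\frac12d^2(z_1,z_2)$. So the $M$-components $a_1,a_2$ of the actions satisfy

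$$d^2(a_1,z_1)+d^2(a_2,z_2)-\tfrac12d^2(z_1,z_2)\le\tfrac34d^2(z_1,c)+\tfrac12d^2(z_2,c)+\varepsilon .$$

Here $a_1$ depends on neither outcome, and $a_2$ depends only on $z_1$. Taking $z_1=z_2=c$ gives $d^2(a_1,c)\le\varepsilon$. Taking $z_1=y$ then gives, as $\varepsilon\to0$,

$$d^2(a_2,z)\le\tfrac12d^2(y,z)+\tfrac12d^2(c,z)-\tfrac14d^2(c,y)+O(\sqrt\varepsilon)\qquad(z\in Z).$$

The case $z=o$ shows that $a_2\to o$. The case $z=x$ then yields (2) for the midpoint $o$. ∎

For norms and manifolds the extra line is unnecessary, and the failure is visible in the leading coefficient

$$\Lambda(\mathcal X):=\liminf_{T\to\infty}V_T(\mathcal X)/\ln T .$$

**Lemma 5.2.** *Let $M$ be a $K$-dimensional normed space or complete connected Riemannian manifold. Let $P$ be a distribution on $\mathcal X$, and let $\varphi:\mathcal X\to\mathbb R^k$ be bounded and measurable, with $\mathbb E\varphi=0$ and $C=\mathbb E\varphi\varphi^\top\succ0$. Put*

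$$f(a)=\tfrac12\mathbb E\,d^2(a,x),\qquad g(a)=\tfrac12\mathbb E[d^2(a,x)\varphi(x)].$$

*Suppose $f$ has a unique minimizer $b$, near which $f$ and $g$ are smooth. Suppose that, in a chart, $H=\nabla^2f(b)\succ0$ and $G=\nabla g(b)\in\mathbb R^{K\times k}$ has rank $k$. Then*

$$\Lambda(\mathcal X)\ge\operatorname{tr}(G^\top H^{-1}GC^{-1}).$$

*Proof.* For small $\theta\in\mathbb R^k$, let $P_\theta=(1+\theta^\top\varphi)P$ and

$$h(\theta)=\min_a\mathbb E_{P_\theta}d^2(a,x)=2\min_a\big(f(a)+\theta^\top g(a)\big).$$

Closed balls are compact and $|\theta^\top g|\le|\theta|\sup|\varphi|\cdot f$, so the minimizers tend to $b$ as $\theta\to0$. By the implicit function theorem, $h$ is smooth near $0$, with $\nabla^2h(0)=-2G^\top H^{-1}G$.

Fix $\eta\in(0,1)$ and let $Q=(1-\eta)G^\top H^{-1}G$. On a small ball around $0$, the function $h(\theta)+\theta^\top Q\theta$ is concave, and the Fisher information $\mathbb E[\varphi\varphi^\top/(1+\theta^\top\varphi)]$ is at most $(1+\eta)C$. Draw $\theta$ from a smooth prior supported in this ball, with finite Fisher information matrix $J$. Then draw the outcomes independently from $P_\theta$.

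Let $\hat\theta_t$ be the posterior mean after $t$ outcomes. Given these outcomes, the next has law $P_{\hat\theta_t}$, so any action loses at least $h(\hat\theta_t)$ in expectation. The expected offline loss is at most $T\,\mathbb Eh(\theta)$. By the conditional Jensen inequality,

$$V_T\ge\sum_{t=0}^{T-1}\mathbb E\big[h(\hat\theta_t)-h(\theta)\big]\ge\sum_{t=0}^{T-1}\mathbb E\big[(\theta-\hat\theta_t)^\top Q(\theta-\hat\theta_t)\big].$$

The van Trees inequality [GL95] bounds the error matrix below by the inverse of the total information:

$$\mathbb E(\theta-\hat\theta_t)(\theta-\hat\theta_t)^\top\succeq\big(t(1+\eta)C+J\big)^{-1}.$$

Hence $\Lambda\ge\operatorname{tr}(QC^{-1})/(1+\eta)$. Let $\eta\to0$. ∎

### 5.1 Norms

The lower bound in Theorem 4.4 used no curvature assumption, so the unit ball of every norm has $V_T\ge A_T$. The losses of [KMB14] are the only ones that attain this, even asymptotically.

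**Theorem 5.3.** *Let $M=(\mathbb R^K,\|\cdot\|)$ and let $\mathcal X$ be its unit ball. Then $\Lambda(\mathcal X)>1$ unless $\|\cdot\|$ is a Mahalanobis norm.*

The proof shows that a radial distribution gives exactly $1$ in Lemma 5.2, for every norm. If no perturbation of it does better, the norm must solve Laplace's equation after a change of variable.

*Proof.* Assume $K\ge2$ and $\Lambda\le1$. Let $F=\frac12\|\cdot\|^2$, and write $|\cdot|$ for the Euclidean norm. Since $F$ is convex, $\nabla F$ is locally bounded, and the distributional Hessian $D^2F$ is a locally finite measure with positive semidefinite values.

*Step 1: a lower bound for each density.* Let $p\ge0$ be even, continuous and compactly supported in the open unit ball. Put

$$H(p)=\int p\,d(D^2F),\qquad\Sigma(p)=\int p\,\nabla F\nabla F^\top dx.$$

We claim that, if both matrices are positive definite,

$$\operatorname{tr}\big(H(p)^{-1}\Sigma(p)\big)\le\Lambda. \tag{7}$$

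By mollifying and rescaling, we may assume that $p$ is a smooth probability density. Then $f=F*p$ is smooth, even and convex, with $\nabla^2f(0)=H(p)$, so $0$ is its unique minimizer. Apply Lemma 5.2 with smooth odd functions $\varphi$ tending to $\nabla F$ in $L^2(p)$. Each $g=F*(\varphi p)$ is smooth, while $C\to\Sigma(p)$ and $G\to-\Sigma(p)$. This proves (7).

*Step 2: radial densities give equality.* Write $x=s\omega$, with $s=\|x\|$ and $\omega$ in the unit sphere $S$ of the norm. By homogeneity, $D^2F$ has no atom at $0$, and there are finite even matrix-valued measures $\mathsf H,\mathsf S$ on $S$ with

$$D^2F=s^{K-1}ds\,\mathsf H(d\omega),\qquad\nabla F\nabla F^\top dx=s^{K+1}ds\,\mathsf S(d\omega). \tag{8}$$

Integration by parts gives $\int e^{-F}d(D^2F)=\int e^{-F}\nabla F\nabla F^\top dx$. Since

$$\int_0^\infty s^{K+1}e^{-s^2/2}ds=K\int_0^\infty s^{K-1}e^{-s^2/2}ds,$$

we get $\mathsf H(S)=K\,\mathsf S(S)$. This matrix is positive definite, because $F$ is not constant in any direction. Change linear coordinates so that it is a multiple of the identity.

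Let $v$ be even and continuous on $S$. Apply (7) to $p(s\omega)=\rho(s)(1+\varepsilon v(\omega))$, and let $\rho$ concentrate just below $s=1$. For small $|\varepsilon|$ we obtain

$$\operatorname{tr}\Big[\Big(\int(1+\varepsilon v)\,d\mathsf H\Big)^{-1}\int(1+\varepsilon v)\,d\mathsf S\Big]\le1,$$

with equality at $\varepsilon=0$.

*Step 3: the first-order condition.* The derivative at $\varepsilon=0$ must vanish, which says that $\int v\,d(\operatorname{tr}\mathsf H)=K\int v\,d(\operatorname{tr}\mathsf S)$. Both measures are even, so $\operatorname{tr}\mathsf H=K\operatorname{tr}\mathsf S$. By (8) and $s^2=2F$,

$$\Delta F=\frac{K|\nabla F|^2}{2F}\quad\text{on }\mathbb R^K\setminus\{0\}$$

in the sense of distributions. Test this against the Lipschitz functions $\zeta F^{-K/2}$, where $\zeta$ is smooth and compactly supported away from $0$. The result is $\operatorname{div}(F^{-K/2}\nabla F)=0$.

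Let $\psi(y)=y^{1-K/2}$ for $K\ge3$ and $\psi(y)=\ln y$ for $K=2$. By Weyl's lemma, $\psi(F)$ is harmonic away from $0$. So is $\psi(\gamma|x|^2)$, where $\gamma=\max_{|x|=1}F(x)$. Their difference has constant sign and vanishes somewhere. The strong maximum principle gives $F=\gamma|x|^2$. ∎

### 5.2 Manifolds

**Theorem 5.4.** *A complete connected Riemannian manifold that is not Hadamard contains a finite set $\mathcal X$ with $\Lambda(\mathcal X)>\operatorname{rad}(\mathcal X)^2$.*

*Proof.* First suppose that orthonormal vectors $e_1,e_2$ at a point $c$ span a plane of curvature $\kappa>0$. Let $P$ be uniform on the four points $\exp_c(\pm re_j)$, and let $\varphi$ take the corresponding values $\pm e_j\in\mathbb R^2$.

For small $r$, the function $f$ is smooth and strongly convex on $B(c,3r)$, is stationary at $c$, and exceeds $f(c)$ outside $B(c,2r)$. So $c$ is its unique minimizer. The Hessian at $c$ of $\frac12d^2(\cdot,\exp_c(\pm re_1))$ equals $1$ in direction $e_1$ and $1-\kappa r^2/3+O(r^3)$ in direction $e_2$, and symmetrically for the other pair. Hence $H_{11},H_{22}<1$ for small $r$. With $C=\frac12I$ and $G=-\frac r2[e_1\ e_2]$, Lemma 5.2 gives

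$$\Lambda\ge\frac{r^2}2\big((H^{-1})_{11}+(H^{-1})_{22}\big)\ge\frac{r^2}2\Big(\frac1{H_{11}}+\frac1{H_{22}}\Big)>r^2\ge\operatorname{rad}(\mathcal X)^2 .$$

Otherwise the curvature is nonpositive and $M$ is not simply connected. Let $q$ be the halfway point of a shortest noncontractible loop based at a point $p$. Its two halves are distinct minimizing geodesics. Since $\exp_p$ is a covering map, only finitely many minimizing geodesics join $p$ to $q$. So the set $N$ of midpoints of $p$ and $q$ is finite, and contains two points $o\ne o'$. For $s\in[0,1]$ consider

$$P_s=\tfrac{1-\varepsilon}2(\delta_p+\delta_q)+\varepsilon\big((1-s)\delta_o+s\delta_{o'}\big).$$

Let $\tau$ be one third of the least distance between points of $N$. For small $\varepsilon>0$, every minimizer of the expected loss under every $P_s$ is within $\tau$ of $N$. At $s=0$ the only minimizer is $o$, and at $s=1$ it is $o'$.

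The set of $s$ with a minimizer within $\tau$ of $o$ is closed. So is the set with a minimizer within $\tau$ of $N\setminus\{o\}$. These nonempty sets cover $[0,1]$, so they share some $s\in(0,1)$. Call the two minimizers $a$ and $a'$.

Draw outcomes independently from this $P_s$. The variables $D_t=d^2(a,x_t)-d^2(a',x_t)$ have mean zero, and are nonzero when $x_t=o$. Comparing with the better of $a$ and $a'$ gives $V_T\ge\frac12\mathbb E|\sum_tD_t|=\Omega(\sqrt T)$. Thus $\Lambda=\infty$. ∎

## 6 Spherical Cap Game

We finally measure the cost of positive curvature. A space is CAT(1) if points at distance less than $\pi$ are joined by geodesics, and triangles of perimeter less than $2\pi$ are at least as thin as on the unit sphere. The unit sphere of a Hilbert space is an example.

Write $\langle u,x\rangle:=\cos\min\{d(u,x),\pi\}$. The *cone* over $M$ consists of formal multiples $su$, with $s\ge0$. The squared distance between $su$ and $s'x$ is $s^2+s'^2-2ss'\langle u,x\rangle$. By Berestovskii's theorem, the cone over a CAT(1) space satisfies (2) [BH99, Theorem II.3.14].

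**Lemma 6.1.** *Let $M$ be CAT(1), let $\ell=d(a,x)<\pi$, and let $z,w>0$. Let $(z',\theta)$ be the polar coordinates of $(z+w\cos\ell,\;w\sin\ell)$, and let $a'$ be the point at distance $\theta$ from $a$ on the geodesic to $x$. Then, for all $u\in M$,*

$$z'\langle u,a'\rangle\ge z\langle u,a\rangle+w\langle u,x\rangle .$$

*Proof.* The cone over the geodesic is a flat sector, in which $(z'/2)a'$ is the midpoint of $za$ and $wx$. Apply (2) to this midpoint and the point $1u$. The left side is $1+z'^2/4-z'\langle u,a'\rangle$. The right side is $1+z'^2/4-z\langle u,a\rangle-w\langle u,x\rangle$. ∎

### 6.1 Minimax Analysis of the Cap Game

The *cone strategy* starts from $a_1=c$ and a number $z_0\ge\pi$. After round $t$ it sets $d_t=d(a_t,x_t)$ and $w_t=d_t/\sin d_t$, with $w_t=1$ if $d_t=0$. It then obtains $(z_t,a_{t+1})$ from $(z_{t-1},a_t)$ and $(w_t,x_t)$ as in Lemma 6.1. This takes one geodesic interpolation per round.

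**Theorem 6.2.** *Let $M$ be CAT(1) and $\mathcal X=B(c,r)$.*

1. *If $0<r<\pi/2$, the cone strategy with $z_0=\pi$ has $R_T\le r\tan r\,\ln T+C_r$ for all $T$, where $C_r$ depends only on $r$.*
2. *If $r=\pi/2$, the cone strategy with $z_0=\pi\sqrt T$ has $R_T\le6\pi\sqrt T$.*

*On the unit sphere of an infinite-dimensional Hilbert space,*

$$\begin{aligned}V_T&=(r\tan r+o(1))\ln T&&\text{if }0<r<\pi/2,\\V_T&\ge\pi\sqrt T-1&&\text{if }r=\pi/2,\\V_T&\ge(r^2-\pi^2/4)\,T&&\text{if }\pi/2<r\le\pi .\end{aligned}$$

*Proof of the upper bounds.* Put $y_t=z_{t-1}+d_t\cot d_t$, so that $z_t^2=y_t^2+d_t^2$. As long as the strategy is defined, Lemma 6.1 gives

$$z_t\langle u,a_{t+1}\rangle\ge z_0\langle u,c\rangle+\sum_{i\le t}w_i\langle u,x_i\rangle . \tag{9}$$

Taking $u=c$ shows that

$$z_t\ge z_0+\cos r\sum_{i\le t}w_i,\qquad\langle c,a_{t+1}\rangle\ge z_0/z_t>0 . \tag{10}$$

Thus $d_{t+1}\le\pi/2+d(c,a_{t+1})<\pi$, and the next update is defined. If $d_{t+1}>\pi/2$, then $\sin d_{t+1}\ge z_0/z_t$, so $d_{t+1}\cot d_{t+1}\ge-\pi z_t/z_0\ge-z_t$. Hence every $y_t$ is nonnegative.

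The function $\arccos^2$ is convex on $[-1,1]$, since its derivative at $\cos\ell$ is $-2\ell/\sin\ell$. Together with (9), this gives, for every $u$,

$$\begin{aligned}\sum_t\big(d_t^2-d^2(u,x_t)\big)&\le2\sum_tw_t\big(\langle u,x_t\rangle-\cos d_t\big)\\&\le2(z_T+z_0)-2\sum_td_t\cot d_t=4z_0+2\sum_t(z_t-y_t).\end{aligned}$$

Now $2(z_t-y_t)=(d_t^2+(z_t-y_t)^2)/z_t$ and $0\le z_t-y_t\le d_t^2/z_t$. Therefore

$$R_T\le4z_0+\sum_{t=1}^T\Big(\frac{d_t^2}{z_t}+\frac{d_t^4}{z_t^3}\Big). \tag{11}$$

Since $d_t<\pi\le z_0\le z_t$, this is at most $4z_0+2\pi^2T/z_0$, which proves part 2.

For part 1, regard $\sin\ell/\ell$ as a function of $\cos\ell$. Its derivative is

$$\frac{1-\ell\cot\ell}{\ell^2}=\sum_{n\ge1}\frac2{n^2\pi^2-\ell^2}.$$

This increases with $\ell$, so the function is concave. Take its tangent inequality at $\cos r$ and multiply by $r\cot r\cdot\ell/\sin\ell$ to get

$$r\cot r\le\nu\,\ell\cot\ell+(1-\nu)\cos r\,\frac{\ell}{\sin\ell},\qquad\nu=r\cot r\,\frac{1-r\cot r}{r^2}\in(0,1).$$

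We have $z_t\ge\sum_{i\le t}d_i\cot d_i$, because $z_i\ge y_i$. Averaging this with the first bound in (10), with weights $\nu$ and $1-\nu$, yields $z_t\ge t\,r\cot r$.

Inequality (11) holds for every prefix, so $R_t=O_r(1+\ln t)$. Comparing with the action $c$ then gives $L_t:=\sum_{i\le t}d_i^2\le tr^2+O_r(1+\ln t)$. Summation by parts gives

$$\sum_{t=1}^T\frac{d_t^2}t=\frac{L_T}T+\sum_{t<T}\frac{L_t}{t(t+1)}\le r^2\ln T+O_r(1).$$

Substituting into (11) proves part 1.

*Proof of the lower bounds.* Let $r<\pi/2$ and let $c,e_1,\dots,e_{K+1}$ be orthonormal. Restrict the outcomes to the $2K$ points $c\cos r\pm e_j\sin r$, with $j\le K$. Every action has the same distances to these points as some action in the span of $c,e_1,\dots,e_{K+1}$. So we may work in that finite-dimensional sphere.

Take $P$ uniform and $\varphi=\pm e_j\in\mathbb R^K$. By Jensen's inequality, $\mathbb E\,d^2(a,x)\ge\arccos^2(\langle a,c\rangle\cos r)>r^2$ for $a\ne c$. So $c$ is the unique minimizer. The Hessian of $\frac12d^2(\cdot,x)$ at $c$ is $1$ toward $x$ and $r\cot r$ in orthogonal directions. With $C=I/K$ and $G=-\frac rK[e_1\cdots e_K]$, Lemma 5.2 gives

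$$\Lambda\ge\frac{Kr^2}{1+(K-1)r\cot r}\longrightarrow r\tan r\qquad(K\to\infty).$$

For $r=\pi/2$, play $x_t$ orthogonal to $c,a_t,x_1,\dots,x_{t-1}$. The regret against $u=T^{-1/2}\sum_tx_t$ is $T(\pi^2/4-\arccos^2T^{-1/2})\ge\pi\sqrt T-1$.

For $r>\pi/2$, a great circle through $a_t$ and $c$ contains a point of the cap at distance at least $r$ from $a_t$. Play that point, and compare with a unit vector orthogonal to all the outcomes. ∎

## 7 Conclusion

The recurrence behind the ball and Brier games does not depend on linear structure. One step of it is a four-point inequality of nonpositive curvature, and the resulting regret bound characterizes Hadamard spaces among complete geodesic spaces. Non-Euclidean norms and positive curvature both raise the leading coefficient.

Three questions remain open. First, when $\operatorname{diam}(\mathcal X)<2\operatorname{rad}(\mathcal X)$, as for an equilateral hyperbolic triangle, Theorem 4.4 brackets the value without determining it. Second, we do not know whether a bounded number of interpolations per round can achieve the exact value, or even the $-\ln\ln T$ term. Third, we do not know whether the converse holds for general geodesic spaces without the extra line of Theorem 5.1.
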